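# Exact Thresholds for Detection and Identification of Causal Sensor Attacks Using Noisy, Partially Attack-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown, observable linear Gaussian plant under a stabilizing linear time-invariant controller. All sensors may be falsified, except during one interval of length $\tau$ and unknown location in a record of length $N$. The adversary acts causally and knows the model and all past signals, including any watermark. We show that the largest average attack power that can go undetected *before* the interval is the value $\rho^*$ of a semidefinite program. If $\log N\ll\tau\ll N$, a model-free test asymptotically detects all attacks above any level exceeding $\rho^*$. No detector can do this below $\rho^*$, even if it knows the model. The threshold is zero if and only if the plant has no pole on the unit circle and its unstable modes satisfy a rank condition. In that case the interval authenticates the earlier data, without any secret, up to a power of order $\sqrt{\log(N/\tau)/\tau}$, and this order is optimal for an unknown model. We also determine the exact threshold for identifying each compromised sensor, assuming controllability, observability from each sensor, a watermark, an order bound, and a record of limited power and amplitude. This threshold can be positive when $\rho^*=0$.

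## I. Introduction

Networked control systems act on measurements that an adversary may have altered. Their operators often have no model against which to check those measurements. It is therefore important to know what the data can reveal about their own integrity.

The paper [2] detects attacks from noise-free data after an initial attack-free period. The paper [3] shows that poisoned data cannot be certified without some additional assumption. Shinohara, Johansson, and Sandberg [1] assume one attack-free interval of unknown location. They detect and identify attacks on any number of sensors when this interval is long enough. Their tests use exact rank deficiencies, which noise removes, and they leave the noisy problem open.

With noise, some attacks are undetectable even when the model is known. Reversing the sign of the Kalman innovations leaves their law unchanged [5], and stealthy attacks on unstable plants can cause unbounded errors [4]. The papers [6], [7] study worst-case attacks under other stealth constraints and information patterns. Intermittent authentication [8] keeps the estimation error bounded when the model and the authentication times are known. Dynamic watermarking [9], [10] forces undetected attacks to have zero average power for certain classes of plants or attacks, but it needs a model and a watermark hidden from the adversary.

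In this paper, we determine what an attack-free interval certifies under Gaussian noise and linear time-invariant feedback, with no model and no secret. The mechanism is visible in the scalar plant $x(k+1)=\lambda x(k)+u(k)+v(k)$, $y=x+a$, with white noise $v$. Let $r(k)=y(k+1)-\lambda y(k)-u(k)$. If $a(t)=0$ at a fixed time $t>k$, then
$$\sum_{j=k}^{t-1}\lambda^{k-j-1}r(j)=\sum_{j=k}^{t-1}\lambda^{k-j-1}v(j)-a(k).$$
The adversary must choose $a(k)$ before the noise on the right is drawn. Hence the second moment of the left side exceeds its nominal value by exactly $\mathbb E\,a(k)^2$. When $|\lambda|>1$, the nominal value stays bounded however distant $t$ is. A later clean measurement thus makes the power of earlier attacks measurable.

Our contributions are the following.

1. We compute the exact detection threshold $\rho^*$ for causal attacks preceding the interval. One model-free algorithm attains it when $\log N\ll\tau\ll N$ (Theorem 1).
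2. We give a necessary and sufficient condition for $\rho^*=0$ (Theorem 2). Under this condition, we find the optimal order of the undetected power in terms of $\tau$ and $N$ (Theorem 3).
3. Under the additional assumptions of Section IV, we compute the exact identification threshold of each sensor and attain it in time linear in the number of sensors (Theorem 4).

The restriction to attacks preceding the interval is unavoidable unless the plant is stable (Remark 2).

Section II formulates the problems. Sections III and IV treat detection and identification, Section V gives examples, and Section VI concludes.

*Notations.* The set $[a,b]$ is an integer interval when it indexes time. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\dagger$ denotes the pseudoinverse. A matrix is *Schur*, *antistable*, or *hyperbolic* if its eigenvalues lie inside, outside, or off the unit circle, respectively. The letter $c$ denotes a positive constant that depends only on the system and may change from line to line. We write $O(\epsilon)$ for a quantity of norm at most $c\epsilon$.

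For laws indexed by $N$, we write $\mathbb Q\lhd\mathbb P$ if $\mathbb P(\mathcal E_N)\to0$ implies $\mathbb Q(\mathcal E_N)\to0$. This relation is transitive. It holds if the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is bounded, because $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$.

## II. Problem Formulation

### A. System Model and Input Design

The plant is
$$x(k+1)=Ax(k)+Bu(k)+E\nu(k),\qquad y(k)=Cx(k)+D\nu(k)+a(k),\tag{1}$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k)\in\mathbb R^p$. The noise $\nu$ is i.i.d. $\mathcal N(0,I)$, and $x(0)$ is an independent zero-mean Gaussian vector. We call $Cx+D\nu$ the *true output* and $a$ the *attack*.

**Assumption 1.** The pair $(A,C)$ is observable and $DD^\top\succ0$. There is a matrix $F$ such that $C+DF=0$ and $A+EF$ is Schur. The operator knows neither the matrices nor $n$.

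The condition on $F$ is the usual stabilizability condition of Kalman filtering, namely that $(A-ED^\dagger C,\;E(I-D^\dagger D))$ is stabilizable.

**Assumption 2.** The input is $u=u_{\rm nom}+w$. The signal $u_{\rm nom}$ is generated from $y$ by a causal, finite-dimensional, linear time-invariant controller with zero initial state, and the closed-loop state matrix is Schur. The watermark $w$ is i.i.d. $\mathcal N(0,\varphi^2I)$ with $\varphi\ge0$, independent of $(x(0),\nu)$.

This assumption is narrower than that of [1], where the nominal input is general.

**Assumption 3.** The adversary knows the plant, the controller, and the detector. The attack $a(k)$ is any measurable function of $x(0)$, $\nu(0),\dots,\nu(k)$, $w(0),\dots,w(k-1)$, and independent private randomness.

**Remark 1.** The pair $(E,D)$ also describes what the adversary knows. Two cases are of particular interest.

- *Input–output adversary.* An adversary who sees only inputs and true outputs is modeled by the innovations form of the plant, in which $D$ is square.
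- *State-aware adversary, as in [1].* Let $\bar x(k+1)=A\bar x(k)+Bu(k)+v_1(k)$ and $y=C\bar x+v_2+a$, with independent white noises of covariances $W_1\succ0$ and $W_2\succeq0$. Taking $x(k)=\bar x(k)-v_1(k-1)$ gives (1) with $E=[AW_1^{1/2}\;\;0]$ and $D=[CW_1^{1/2}\;\;W_2^{1/2}]$. The adversary then knows $\bar x(0),\dots,\bar x(k)$ at time $k$. One may take $F=[-W_1^{-1/2}\;\;0]^\top$.

### B. Data Representation

The *record* consists of $(u,y,w)$ on $[0,N-1]$. Let $z$ stack $u$ and $y$. We divide time into consecutive *blocks* of length $T$ and discard an incomplete last block. For a block $\mathcal B$, sequences $v,v'$, and $h\in\mathbb Z$, define
$$\Gamma_{\mathcal B}^{vv'}(h)=\frac1T\sum_{k:\;k,\,k+h\in\mathcal B}v(k+h)v'(k)^\top,\qquad \|v\|_{\mathcal B}^2=\frac1T\sum_{k\in\mathcal B}\|v(k)\|^2.\tag{2}$$
We say that $v$ *$\epsilon$-matches* a covariance function $R$ on $\mathcal B$ if
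$$\|v(k)\|^2\le\epsilon T\quad(k\in\mathcal B),\qquad \|\Gamma^{vv}_{\mathcal B}(h)-R(h)\|\le\epsilon(1+|h|)\quad(h\in\mathbb Z).\tag{3}$$
If also $R(h)=0$ for $h\ne0$, we say that $v$ is *$\epsilon$-white* with covariance $R(0)$.

### C. Partially Attack-Free Data

**Assumption 4.** The attack vanishes on an interval $\mathcal K_0=[k_0,k_0+\tau-1]\subseteq[0,N-1]$. The operator knows $\tau$ but not $k_0$, which may be random and chosen by the adversary.

The interval need not be maximal, so $\tau$ is only a lower bound on the attack-free length. The attack powers up to the end of the interval are
$$J=\frac1{k_0+\tau}\sum_{k<k_0}\|a(k)\|^2,\qquad J_i=\frac1{k_0+\tau}\sum_{k<k_0}a_i(k)^2.\tag{4}$$
Assumptions 1–4 are in force throughout. Limits refer to $N\to\infty$ with the system fixed and $\tau/N\to0$.

**Problem 1 (Detection).** A sequence of detectors *certifies the level $\rho$* if its false-alarm probability tends to zero and $\mathbb P(\text{no alarm},\,J>\rho)\to0$ uniformly over attacks. Which levels can be certified without a model?

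**Problem 2 (Identification).** How large must $J_i$ be for sensor $i$ to be identified as compromised, if an honest sensor must not be accused while other sensors are attacked?

## III. Data-Driven Attack Detection with Noisy Data

### A. Preliminaries

Under Assumption 1, the Riccati equation
$$P+K\Sigma K^\top=APA^\top+EE^\top,\quad \Sigma=CPC^\top+DD^\top,\quad K\Sigma=APC^\top+ED^\top\tag{5}$$
has a unique solution $P\succeq0$, and $A_K=A-KC$ is Schur [11, App. E]. If $D$ is square, then $P=0$.

For the analysis only, consider the predictor $\hat x(k+1)=A\hat x(k)+Bu(k)+Kr(k)$, with residual $r=y-C\hat x$ and $\hat x(0)=0$. The record is a fixed causal function of $(r,w)$. Let $\delta=x-\hat x$, and let $\zeta$ stack $(\delta,\nu,r)$. For every input,
$$\delta(k+1)=\Phi\zeta(k),\quad a(k)=\Psi\zeta(k),\qquad \Phi=[A\;\;E\;\;{-K}],\quad\Psi=[-C\;\;{-D}\;\;I].\tag{6}$$
If $a\equiv0$ and $x(0)\sim\mathcal N(0,P)$, then $r$ is i.i.d. $\mathcal N(0,\Sigma)$ and independent of $w$.

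Let $\mathcal X$ be the set of symmetric matrices $X$, partitioned like $\zeta$, for which some $Y\succeq0$ satisfies
$$\begin{gathered}X_{\nu\nu}=I,\quad X_{\delta\nu}=0,\quad X_{rr}=\Sigma,\quad X_{\delta\delta}=\Phi X\Phi^\top,\\ X\succeq\operatorname{diag}(Y,0,0),\quad Y\succeq AYA^\top+L\Sigma^{-1}L^\top,\quad\text{where } L=\Phi X[0\;\;0\;\;I]^\top.\end{gathered}\tag{7}$$
By a Schur complement, these are linear matrix inequalities. Define
$$\rho^*=\sup_{X\in\mathcal X}\operatorname{tr}(\Psi X\Psi^\top).\tag{8}$$
This number does not depend on $B$, the controller, or the watermark.

Call a stationary zero-mean Gaussian process $\zeta=(\delta,\nu,r)$ *admissible* if it has three properties:

- $\delta(k+1)=\Phi\zeta(k)$;
- $r$ is white with covariance $\Sigma$;
- $\nu(k)$ has covariance $I$ and is uncorrelated with $\delta(k)$ and with $r(j)$ for $j<k$.

**Lemma 1.** The set $\mathcal X$ consists of the covariances of $\zeta(0)$ for admissible processes. Each $X\in\mathcal X$ is realized by a causal linear time-invariant generator. This generator is driven by $\nu$ and by independent white Gaussian noise $\xi$, and its independent Gaussian initial state $\theta$ determines $\delta(0)$.

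*Proof.* See Appendix A.

The next lemma shows that a change of state has a bounded statistical cost.

**Lemma 2.** Let $\mu_\Delta(j)=F(A+EF)^j\Delta$.

1. Adding $\Delta$ to $x(t)$ and $\mu_\Delta(j)$ to $\nu(t+j)$, $j\ge0$, leaves the true output unchanged for every input.
2. Consider two experiments whose records on $[0,t-1]$ have the same law. From time $t$ on, suppose that both form $y$ by the same causal rule from the true outputs, the record, and fresh randomness. If $\mathbb E\|x(t)-g\|^2\le M$ in both, for one function $g$ of the record on $[0,t-1]$, then the divergence between the full records is at most $cM$.

*Proof.* See Appendix B.

We also use a standard estimate. Let $M$ be hyperbolic and let $v'(k+1)=Mv'(k)+v(k)$ on $[s,t-1]$. Solving the stable part forward and the unstable part backward gives, for some $\gamma\in(0,1)$,
$$\|v'(k)\|\le c\Big(\gamma^{k-s}\|v'(s)\|+\gamma^{t-k}\|v'(t)\|+\sum_{j=s}^{t-1}\gamma^{|k-j|}\|v(j)\|\Big).\tag{9}$$
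The term with $v'(t)$ is absent if $M$ is Schur. If $[s,t-1]$ is a block $\mathcal B$ and both end states have squared norm at most $c\epsilon T$, Young's inequality gives
$$\|v'\|_{\mathcal B}^2\le c(\|v\|_{\mathcal B}^2+\epsilon).\tag{10}$$

Let $\mathcal G_\epsilon$ be the event that $\|x(0)\|^2\le\epsilon T$ and that two conditions hold on every block. First, $(\nu,w)$ is $\epsilon$-white with covariance $\operatorname{diag}(I,\varphi^2I)$. Second,
$$\|\Gamma^{gv}_{\mathcal B}(h)\|\le\epsilon(1+h+\|v\|_{\mathcal B}^2)\tag{11}$$
in each of these cases: $(g,v)=(\nu,\delta)$ and $h=0$; $(g,v)=(\nu,r)$ and $h\ge1$; $g=w$, $v=(u_{\rm nom},y)$, and $h\ge0$. The event $\mathcal G_\epsilon$ grows with $\epsilon$.

**Lemma 3.** For every attack and $0<\epsilon\le1$, we have $\mathbb P(\mathcal G_\epsilon)\ge1-c(N/T)e^{-\epsilon^2T/c}$.

**Lemma 4.** Suppose that $v$ $\epsilon$-matches $R$ on $\mathcal B$. Let $v$ drive a system with a Schur state matrix and impulse response $g$, whose state at the start of $\mathcal B$ has squared norm at most $\epsilon T$. Then the output $c\epsilon$-matches $R'(h)=\sum_{i,j}g(i)R(h-i+j)g(j)^\top$ on $\mathcal B$.

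*Proof of Lemmas 3 and 4.* See Appendix B.

### B. Attack Detection Condition

The first theorem answers Problem 1. Algorithm 1 is stated in the next subsection.

**Theorem 1.**

1. If $\tau/\log N\to\infty$, then Algorithm 1 with $T=\lfloor\tau/2\rfloor$ and $\eta=(\tau^{-1}\log N)^{1/4}$ certifies every level $\rho>\rho^*$.
2. For every $\rho<\rho^*$, there is an attack with $k_0=N-\tau$ such that $\mathbb P(\text{no alarm},\,J>\rho)\to1$ for every sequence of detectors with vanishing false-alarm probability. This includes detectors that know the model and $k_0$.

*Proof.* See Appendix C.

For hyperbolic $A$, let $U$ be a matrix of full row rank whose kernel is the stable invariant subspace of $A$. Then $UA=A_uU$ with $A_u$ antistable. Put $K_u=UK$ and $P_u=UPU^\top$. Our rank condition is
$$\operatorname{rank}[P_u\;\;K_u]=\operatorname{rank}P_u+p.\tag{12}$$
If $A$ is Schur, then $U$ has no rows and (12) fails. Define also
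$$\Theta=\Sigma-\Sigma K_u^\top(P_u+K_u\Sigma K_u^\top)^\dagger K_u\Sigma.\tag{13}$$

**Theorem 2.**

1. $\rho^*<\infty$ if and only if $A$ is hyperbolic.
2. $\rho^*=0$ if and only if $A$ is hyperbolic and (12) holds.
3. If $A$ is antistable, then $\rho^*=4\operatorname{tr}\Theta$.
4. Suppose that $A$ is Schur, or that $A$ is hyperbolic and $P=0$. Let $\Pi$ be the orthogonal projector onto $\ker(K_u\Sigma^{1/2})$. Then
$$\rho^*=4\|\Sigma^{1/2}\Pi\|^2+4\sum_{j\ge0}\|CA^jK\Sigma^{1/2}\Pi\|^2.\tag{14}$$

*Proof.* See Appendix D.

Condition (12) was suggested by the uniqueness criterion in Nevanlinna–Pick interpolation [14], with $P_u$ in the role of the Pick matrix. The proofs do not use that theory.

All our guarantees rest on the following deterministic statement, which does not use the controller.

**Proposition 1.** Let $A$ be hyperbolic, $0<\epsilon\le1$, and $T\ge n$. Suppose that $\mathcal G_\epsilon$ occurs and that $r$ is $\epsilon$-white with covariance $\Sigma$ on every block. Suppose also that $a$ vanishes on the first $n$ samples of a block starting at $t_0$. Then every block $\mathcal B\subseteq[0,t_0-1]$ satisfies:

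1. $\|a\|_{\mathcal B}^2\le\rho^*+\omega(\epsilon)$, where $\omega$ depends only on the system and $\omega(\epsilon)\to0$ as $\epsilon\to0$;
2. $U\Gamma^{\delta\delta}_{\mathcal B}(0)U^\top=P_u+O(\epsilon)$;
3. $\|a\|^2_{\mathcal B}\le c\epsilon$ if (12) holds.

*Proof.* The signals $\nu$ and $r$ are bounded by $\sqrt{\epsilon T}$. On the $n$ clean samples, $C\delta=r-D\nu$, so observability gives $\|\delta(t_0)\|\le c\sqrt{\epsilon T}$. Also $\delta(0)=x(0)$. By (9), $\|\delta(k)\|^2\le c\epsilon T$ on $[0,t_0]$, and by (10), $\|\delta\|_{\mathcal B}\le c$. Adding or deleting one term of a correlation sum therefore changes it by $O(\epsilon)$. We drop the subscript $\mathcal B$ from $\Gamma$. By (11),
$$\Gamma^{\nu\delta}(0)=O(\epsilon),\qquad\Gamma^{\nu r}(h)=O(\epsilon h)\quad(h\ge1).\tag{15}$$

*Part 1.* Suppose that there are $\omega_0>0$ and instances with $\epsilon\to0$ and $\|a\|^2_{\mathcal B}\ge\rho^*+\omega_0$. The functions $\Gamma^{\zeta\zeta}$ are positive semidefinite and uniformly bounded. A subsequence converges at every lag to the covariance function of a stationary Gaussian process.

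If $\zeta$ is set to zero outside $\mathcal B$, the sequence $\delta(k+1)-\Phi\zeta(k)$ vanishes except at two times, where its squared norm is at most $c\epsilon T$. Its energy divided by $T$ is a fixed linear function of $\Gamma^{\zeta\zeta}(0)$ and $\Gamma^{\zeta\zeta}(1)$. Hence the limit process satisfies $\delta(k+1)=\Phi\zeta(k)$. By (15) and the whiteness of $\nu$ and $r$, it is admissible. Since $\|a\|_{\mathcal B}^2=\operatorname{tr}(\Psi\Gamma^{\zeta\zeta}(0)\Psi^\top)$, this contradicts Lemma 1 and (8).

*Part 2.* For $h\ge1$, (6), (15), and the whiteness of $r$ give
$$\Gamma^{\delta r}(h+1)=A\Gamma^{\delta r}(h)+O(\epsilon h).$$
Multiply by $U$ and solve backward from $\Gamma^{\delta r}(T)=0$. With $\hat L=\Gamma^{\delta r}(1)$, we obtain
$$\|U\hat L\|\le c\epsilon\sum_{h\ge1}h\|A_u^{-h}\|\le c\epsilon.$$
Next take second moments over $\mathcal B$ in $\delta(k+1)+Kr(k)=A\delta(k)+E\nu(k)$, and subtract (5). The matrix $Z=\Gamma^{\delta\delta}(0)-P$ satisfies
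$$Z-AZA^\top=-\hat LK^\top-K\hat L^\top+O(\epsilon).\tag{16}$$
Thus $Z_u=UZU^\top$ satisfies $Z_u-A_uZ_uA_u^\top=O(\epsilon)$. This linear map is invertible because $A_u$ is antistable. Hence $Z_u=O(\epsilon)$.

*Part 3.* Define an attack-free reference by $\delta^\circ(k+1)=A_K\delta^\circ(k)+(E-KD)\nu(k)$, $\delta^\circ(0)=0$, and $e=C\delta^\circ+D\nu$. Equation (5) can be written as
$$P=A_KPA_K^\top+(E-KD)(E-KD)^\top.$$
Therefore $\operatorname{im}P$ is $A_K$-invariant and contains every $\delta^\circ(k)$. With $d=\delta^\circ-\delta$ and $f=r-e$,
$$d(k+1)=Ad(k)+Kf(k),\qquad a(k)=Cd(k)+f(k).\tag{17}$$
Moreover, $\|d(k)\|^2\le c\epsilon T$ on $[0,t_0]$.

Call a sequence *small* if its squared $\mathcal B$-norm is at most $c\epsilon$. Let $Q$ be the orthogonal projector onto $\operatorname{im}P_u=U\operatorname{im}P$, and let $d_u=Ud$. By Part 2, $(I-Q)d_u=-(I-Q)U\delta$ is small.

Condition (12) gives a matrix $V$ with $VP_u=0$ and $VK_u=I$. Hence $Vd_u(k+1)$ is small, and (17) yields
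$$f=-VA_ud_u+\text{small},\qquad d_u(k+1)=MQ\,d_u(k)+\text{small},\qquad M=(I-K_uV)A_u.$$

We claim that $MQ$ is Schur. For $v\in\operatorname{im}P$, we have $0=VUA_Kv=VA_uUv-Cv$. Consequently $MUv=UA_Kv$. Thus $M$ preserves $\operatorname{im}P_u$, and $M^jUv=UA_K^jv\to0$. So $(MQ)^j=M^jQ\to0$, as claimed.

By (10), $d_u$ is small, and then so is $f$. Applying (10) to (17) shows that $d$ and $a$ are small. ∎

If the model is known, the whiteness of $r$ can be tested directly, and $n$ clean samples suffice. The rest of the interval is needed only because the model is unknown.

### C. Attack Detection Algorithm

The detector of [1] checks that a rank is constant along the record. Our detector checks that the sample correlations are nearly constant.

> **Algorithm 1** (detection). *Input:* a signal $z$, a block length $T$, and a tolerance $\eta$.
>
> 1. Raise an alarm if $\|z(k)\|^2>\eta T$ for some $k$.
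> 2. Raise an alarm if $\|\Gamma^{zz}_{\mathcal B}(h)-\Gamma^{zz}_{\mathcal B_1}(h)\|>\eta(1+h)$ for some block $\mathcal B$ and some $h\in[0,T-1]$, where $\mathcal B_1$ is the first block.
> 3. Otherwise, raise no alarm.

The first block need not be clean. With the fast Fourier transform, the algorithm takes $O((m+p)^2N\log T)$ operations.

**Theorem 3.** There is a constant $c$ with the following properties.

1. Let $A$ be hyperbolic, $T\ge n$, $\tau\ge2T$, and $0<\eta\le1/c$. For every attack, the following holds with probability at least $1-c(N/T)e^{-\eta^2T/c}$. If $a\equiv0$, there is no alarm. If there is no alarm, the conclusions of Proposition 1 hold with $\epsilon=O(\eta)$ on every block that starts before $k_0$. In particular, $J\le c\eta$ under (12).
2. Let $0<\epsilon_N\le c^{-1}\min\{1,\sqrt{\log(N/\tau)/\tau}\}$. Consider any detectors whose false-alarm probability tends to zero on the plants obtained by adding independent white measurement noise of covariance $\epsilon_NI$. There is an attack on the original plant with $\mathbb P(\text{no alarm},\,J>\epsilon_N/2)\to1$.

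*Proof.* See Appendix C.

Suppose that $\rho^*=0$ and $\tau/\log N\to\infty$. Take $T=\lfloor\tau/2\rfloor$, and let $\eta$ be a sufficiently large, system-dependent multiple of $\sqrt{\log(N/\tau)/\tau}$. Part 1 bounds the undetected power by a constant times this quantity. Its false-alarm bound is uniform over the perturbed plants of Part 2, so this order is optimal. Part 2 also shows that if $\tau=O(\log N)$, no detector with vanishing false-alarm probability on all plants certifies all positive levels.

**Remark 2 (after the interval).** If $A$ is Schur, the proof of Proposition 1 needs no terminal bound on $\delta$, and the guarantees hold on every block.

If $A$ is not Schur, no finite level can be certified after the interval. Take $k_0=0$ and $a(k)=CA^{k-\tau}v$ for $k\ge\tau$, in the spirit of [4]. The record is that of an attack-free plant whose state jumps by $v$ at time $\tau$. By Lemma 2, the alarm probability vanishes whenever the false-alarm probability does. Let $v$ be a large multiple of the real or imaginary part of an eigenvector whose eigenvalue has modulus at least one. By observability, one of these choices has power above any prescribed level.

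## IV. Data-Driven Attack Identification with Noisy Data

### A. Attack Identification Condition

Let $C_i$ and $D_i$ be the $i$th rows of $C$ and $D$.

**Assumption 5.** We have $\varphi>0$, the pair $(A,B)$ is controllable, and each pair $(A,C_i)$ is observable. The operator knows a bound $\bar n\ge n$.

The single-sensor plant $(A,B,C_i,E,D_i)$ satisfies Assumption 1 with the same $F$. Let $\rho_i^*$ be its value (8).

Take $T$ and $\eta$ as in Theorem 1. Since the adversary can drive the input through other sensors, we state the result for records of limited size. Let $\mathcal M_\kappa$ be the event that $\|z(k)\|^2\le\eta T$ and $\|z\|_{\mathcal B}\le\kappa$ on all blocks. The operator can check this event. For large $\kappa$, an attack-free record satisfies it with probability tending to one.

**Theorem 4.** Suppose that Assumption 5 holds and $\tau/\log N\to\infty$. Fix a sensor $i$.

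1. For every $\kappa$ and every $\rho>\rho_i^*$, the output $\hat{\mathcal A}$ of Algorithm 2 satisfies, uniformly over attacks,
$$\mathbb P(\mathcal M_\kappa,\ a_i\equiv0,\ i\in\hat{\mathcal A})\to0,\tag{18}$$
$$\mathbb P(\mathcal M_\kappa,\ J_i>\rho,\ i\notin\hat{\mathcal A})\to0.\tag{19}$$
2. Let $\rho<\rho_i^*$ and let $\kappa$ be sufficiently large. There is an attack for which the probability in (19) tends to one for every identifier satisfying (18), even one that knows the model.

*Proof.* See Appendix E.

### B. Attack Identification Algorithm

As in [1], we fit an input–output relation on each window and apply it to the whole record. Here each sensor is treated separately, and the watermark serves as an instrumental variable [15].

Let $q$ denote the unit delay. For a sensor $i$ and a block $\mathcal B$, define
$$S_u(q)=\sum_{h=0}^{2\bar n}\Gamma_{\mathcal B}^{uw}(h)q^h,\qquad S_y(q)=\sum_{h=1}^{2\bar n}\Gamma_{\mathcal B}^{y_iw}(h)q^h.$$
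For a power series, let $\|\cdot\|_*$ be the Euclidean norm of its coefficients up to degree $2\bar n$. A *model of degree $\ell$* consists of a scalar polynomial $\alpha$ and a $1\times m$ polynomial $\beta$, both of degree at most $\ell$, with $\alpha(0)=1$ and $\beta(0)=0$.

> **Algorithm 2** (identification). *Input:* the record, $\bar n$, $T$, and $\eta$. Start with $\hat{\mathcal A}=\emptyset$. For each sensor $i$ and each block $\mathcal B$:
>
> 1. Find the least $\ell\in[1,\bar n]$ for which the minimum of $\|\alpha S_y-\beta S_u\|_*$ over models of degree $\ell$ is at most $\sqrt\eta$. If there is none, add $i$ to $\hat{\mathcal A}$.
> 2. Otherwise, take a minimizer and form $\hat f=\alpha(q)y_i-\beta(q)u$ on the whole record, with signals set to zero at negative times. Add $i$ to $\hat{\mathcal A}$ if Algorithm 1 raises an alarm on $\hat f$ with tolerance $\sqrt\eta$.

Step 1 consists of linear least-squares problems. For fixed $m$ and $\bar n$, the total cost is $O(pN^2T^{-1}\log T)$. There is no search over the $2^p$ sensor subsets.

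## V. Examples

**A scalar plant.** Let $\bar x(k+1)=\lambda\bar x(k)+u(k)+v_1(k)$ with unit noise variance and $y=\bar x+a$. Then $P=0$, $\Sigma=1$, and $K=\lambda$. Theorem 2 gives $\rho^*=4/(1-\lambda^2)$ for $|\lambda|<1$, $\rho^*=\infty$ for $|\lambda|=1$, and $\rho^*=0$ for $|\lambda|>1$.

**One sensor and an input–output adversary.** Here $p=1$ and $P=0$. If $A$ is hyperbolic and has an unstable eigenvalue, then $K_u\ne0$ because $A_K$ is Schur. Hence $\rho^*=0$. One unstable pole authenticates the entire output, however many stable modes it contains.

**A state-aware adversary.** Let $A$ be antistable in the second model of Remark 1. By Appendix D, $\Theta$ is the conditional covariance of $C\delta+D\nu$ given $A\delta+E\nu$, which equals $W_2$. Hence $\rho^*=4\operatorname{tr}W_2$, whatever the size of the process noise.

**Detection without identification.** Let
$$A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\qquad B=C=D=I_2,\qquad E=\tfrac34A.$$
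Then $P=0$ and $K=E$ is invertible, so $\rho^*=0$. For sensor 1 alone, (5) is solved by $P=\operatorname{diag}(3,3/16)$, $\Sigma=4$, and $K=[0\;\;15/8]^\top$. Thus
$$\Theta=4-\frac{(15/2)^2}{57/4}=\frac1{19},$$
and by symmetry $\rho_1^*=\rho_2^*=4/19$. Every fixed positive attack power before the interval is detected. Nevertheless, an attack on one sensor can conceal an attack on the other.

## VI. Conclusion

For linear Gaussian plants under stabilizing linear time-invariant feedback, we determined how much causal attack power can remain undetected before an attack-free interval. An interval much longer than $\log N$ lets a model-free test reach the same threshold as a model-based one. The threshold is zero exactly for hyperbolic plants satisfying (12). Under Assumption 5 and for records of limited size, identification has its own exact threshold for each sensor.

The results do not locate the interval, and they do not cover an adversary who edits the record afterward. The constants depend on the system and deteriorate as poles approach the unit circle. Bounds that are uniform in that limit remain to be found.

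## Appendix A: Proof of Lemma 1

Let $\zeta$ be admissible with covariance $X$. The equalities in (7) are immediate. We have $\mathbb E[\delta(k+1)r(k)^\top]=L$, and then $\mathbb E[\delta(k)r(k-h)^\top]=A^{h-1}L$ for $h\ge1$. The projection of $\zeta(k)$ onto the span of $\{r(j)\}_{j<k}$ therefore has covariance $\operatorname{diag}(Y_0,0,0)$, where
$$Y_0=\sum_{h\ge0}A^hL\Sigma^{-1}L^\top(A^h)^\top.\tag{20}$$
Bessel's inequality shows that the series converges and that $X\succeq\operatorname{diag}(Y_0,0,0)$. Thus (7) holds with $Y=Y_0$.

Conversely, let $(X,Y)$ satisfy (7). Iteration gives $Y\succeq Y_0$, so we may take $Y=Y_0=AYA^\top+L\Sigma^{-1}L^\top$. Put $\tilde X=X-\operatorname{diag}(Y,0,0)$. Let $\theta$ consist of independent vectors $\hat\delta(0)\sim\mathcal N(0,Y)$ and $\tilde\delta(0)\sim\mathcal N(0,X_{\delta\delta}-Y)$.

At time $k$, draw $r(k)$ from the conditional law of the third component of $\mathcal N(0,\tilde X)$, given that the first two equal $(\tilde\delta(k),\nu(k))$. This is a linear function of those two vectors and fresh noise $\xi(k)$. With $\tilde\zeta=(\tilde\delta,\nu,r)$, set
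$$\hat\delta(k+1)=A\hat\delta(k)+L\Sigma^{-1}r(k),\qquad\tilde\delta(k+1)=\Phi\tilde\zeta(k)-L\Sigma^{-1}r(k).$$

Assume inductively that $\tilde\delta(k)\sim\mathcal N(0,X_{\delta\delta}-Y)$ is independent of $\hat\delta(0),r(0),\dots,r(k-1)$. Then $\tilde\zeta(k)\sim\mathcal N(0,\tilde X)$ is independent of these variables. Since $\mathbb E[\Phi\tilde\zeta(k)r(k)^\top]=L$, the vector $\tilde\delta(k+1)$ is independent of $r(k)$. Its covariance is
$$\Phi\tilde X\Phi^\top-L\Sigma^{-1}L^\top=X_{\delta\delta}-AYA^\top-L\Sigma^{-1}L^\top=X_{\delta\delta}-Y.$$
This closes the induction. It follows that $r$ is white and that $\hat\delta(k)\sim\mathcal N(0,Y)$ is independent of $\tilde\zeta(k)$. Thus $(\hat\delta,\tilde\delta)$ is a stationary Markov chain, and $\delta=\hat\delta+\tilde\delta$ gives an admissible process with covariance $X$. When needed, we extend it stationarily to negative times. ∎

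## Appendix B: Proofs of Lemmas 2–4

*Proof of Lemma 2.* The change adds $(A+EF)^j\Delta$ to $x(t+j)$. It therefore adds $(C+DF)(A+EF)^j\Delta=0$ to the true output. This proves Part 1.

For Part 2, condition on the record on $[0,t-1]$, which fixes the controller state. By Part 1, continuations from two plant states $x$ and $x'$ differ only by a shift of the Gaussian noise. Their divergence is at most $\frac12\sum_j\|\mu_{x-x'}(j)\|^2\le c\|x-x'\|^2$. Now use joint convexity, the chain rule, and $\|x-x'\|^2\le2\|x-g\|^2+2\|x'-g\|^2$. ∎

*Proof of Lemma 3.* We may assume $\epsilon^2T\ge1$, since otherwise the claim is trivial for large $c$. The amplitude conditions fail on a given block with probability at most $cTe^{-\epsilon T/c}$. Since $\epsilon T\ge\max\{\sqrt T,\epsilon^2T\}$, this is at most $ce^{-\epsilon^2T/c}$. The same bound applies to $x(0)$.

The Hanson–Wright inequality [12] states that, for a standard Gaussian vector $g$ and an absolute constant $c_0>0$,
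$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>s)\le2\exp\big(-c_0\min\{s^2/\|M\|^2,\ s/\|M\|_{\rm op}\}\big).$$
Each entry of a sample correlation of $(\nu,w)$ is such a form, with $\|M\|^2\le c/T$ and $\|M\|_{\rm op}\le c/T$. So the whiteness condition at lag $h$ fails with probability at most $ce^{-(1+|h|)\epsilon^2T/c}$.

In each case of (11), an entry has the form $T^{-1}\sum_kg_kv_k$. Here $v_k$ is determined before $g_k$ is drawn, and $g_k$ is conditionally $\mathcal N(0,\sigma^2)$ with $\sigma\in\{1,\varphi\}$. The variables $\exp(\pm\lambda\sum g_kv_k-\frac12\lambda^2\sigma^2\sum v_k^2)$ have mean one. Hence, except with probability $2e^{-s}$,
$$\Big|\sum g_kv_k\Big|\le\tfrac12\lambda\sigma^2\sum v_k^2+s/\lambda.$$
Take $\lambda=\epsilon/c$ and $s=(1+h)\lambda^2T$. Summing the failure probabilities over entries, lags, and blocks completes the proof. ∎

*Proof of Lemma 4.* Let $\tilde v=g*(v\mathbf 1_{\mathcal B})$. Then
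$$\frac1T\sum_{k\in\mathbb Z}\tilde v(k+h)\tilde v(k)^\top=\sum_{i,j}g(i)\Gamma_{\mathcal B}^{vv}(h-i+j)g(j)^\top.$$
Since $g$ decays exponentially, this is within $c\epsilon(1+|h|)$ of $R'(h)$. The actual output, set to zero outside $\mathcal B$, differs from $\tilde v$ by two transients of total $\ell^1$ norm at most $c\sqrt{\epsilon T}$. Both sequences are bounded by $c\sqrt{\epsilon T}$. Their normalized correlations therefore differ by $O(\epsilon)$ at every lag. ∎

## Appendix C: Proofs of Theorems 1 and 3

*Proof of Theorem 3, Part 1.* Let $R_z$ be the stationary covariance function of $z$ in the attack-free loop. Suppose that $a\equiv0$ and $\mathcal G_\epsilon$ occurs. The closed-loop state is then bounded by $c\sqrt{\epsilon T}$. By Lemma 4, $z$ $c\epsilon$-matches $R_z$ on every block. So there is no alarm if $\epsilon=\eta/c$ with $c$ large. This constant remains bounded when measurement noise of covariance at most $I$ is added.

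Now allow any attack, and suppose that $\mathcal G_\eta$ occurs and there is no alarm. Let $\mathcal B_0$ be the first block contained in $\mathcal K_0$. The signals $u,y,\nu,w$ are bounded by $\sqrt{\eta T}$. By observability, the plant state at the start of $\mathcal B_0$ is bounded by $c\sqrt{\eta T}$.

The controller is detectable, because the closed-loop matrix is Schur. Its state can therefore be written as a stable filter of its input $y$ and its output $u-w$, so it obeys the same bound. By Lemma 4, $z$ $c\eta$-matches $R_z$ on $\mathcal B_0$. Since there is no alarm, it does so on every block.

The residual $r$ is obtained from $z$ by a filter with state matrix $A_K$. This filter maps $R_z$ to the white covariance $\Sigma$. By Lemma 4, $r$ is $c\eta$-white on every block. Apply Proposition 1 with $t_0$ the start of $\mathcal B_0$, and use Lemma 3 for the probability. Finally, $J$ is at most the largest value of $\|a\|_{\mathcal B}^2$ over the blocks before $\mathcal B_0$, and $J=0$ if there are none. ∎

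*Proof of Theorem 1, Part 1.* We may assume $\rho^*<\infty$. Then $A$ is hyperbolic by Part 1 of Theorem 2, whose proof uses only Lemma 1. The stated tuning gives $\eta\to0$ and $\eta^2T/\log N\to\infty$. The preceding proof now gives the claim, since $J\le\rho^*+\omega(c\eta)$ when $\mathcal G_\eta$ occurs and there is no alarm. ∎

*Proof of Theorem 1, Part 2.* Choose $X\in\mathcal X$ with $\operatorname{tr}(\Psi X\Psi^\top)>\rho$, and take the generator of Lemma 1. By Birkhoff's theorem, the time average of $\|\Psi\zeta(k)\|^2$ converges almost surely to a limit with mean $\operatorname{tr}(\Psi X\Psi^\top)$.

The impulse response from $(\nu,\xi)$ to $\Psi\zeta$ is square summable, because the variance of $\Psi\zeta(k)$ is bounded. Changing finitely many values of $(\nu,\xi)$ thus leaves the limit unchanged. By Kolmogorov's zero–one law, the limit is almost surely a function $j(\theta)$. Moreover, $\mathbb P(j(\theta)>\rho)>0$.

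Let $\mathbb P_0$ be the attack-free law of the record, and let $\mathbb P_0'$ be this law with $x(0)\sim\mathcal N(0,P)$. Lemma 2 with $t=0$ gives $\mathbb P_0'\lhd\mathbb P_0$.

Let $\mathbb Q'$ be the law in an ideal experiment. The plant starts at the generator's $\delta(0)$, and the attack is $a(k)=\Psi\zeta(k)$ for $k<k_0$ and zero afterward. By (6), the prediction error and residual coincide with those of the generator until $k_0$. The record on $[0,k_0-1]$ therefore has the same law as under $\mathbb P_0'$. In both experiments, $\mathbb E\|x(k_0)-\hat x(k_0)\|^2$ is bounded independently of $N$. Lemma 2 gives $\mathbb Q'\lhd\mathbb P_0'$.

The real adversary cannot choose $x(0)$. Instead, it draws $\theta$ conditioned on $j(\theta)>\rho$ and lets $\Delta$ be the generator's $\delta(0)$ minus $x(0)$. It drives the generator with $\nu'=\nu+\mu_\Delta$ and attacks as above. This respects Assumption 3. Call the resulting law $\mathbb Q$.

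By Part 1 of Lemma 2, the record and the attack are the same functions of $(\theta,\nu',\xi,w)$ as in the ideal experiment. Since $\mu_\Delta\in\ell^2$, the Cameron–Martin theorem shows that the law of these infinite sequences is absolutely continuous with respect to the ideal one. Neither law depends on $N$. Hence $\mathbb Q\lhd\mathbb Q'$, and $J\to j(\theta)>\rho$ almost surely. By transitivity, $\mathbb Q\lhd\mathbb P_0$, so the alarm probability tends to zero. ∎

*Proof of Theorem 3, Part 2.* We use the second-moment method for a hidden interval, as in [13]. Choose $\mathcal K_0$ uniformly among $M=\lfloor N/(2\tau)\rfloor$ disjoint intervals in the second half of the record. Outside $\mathcal K_0$, let $a$ be i.i.d. $\mathcal N(0,\epsilon_NI)$. The law of large numbers gives $\mathbb P(J>\epsilon_N/2)\to1$. Applying this noise at all times instead produces the attack-free record of the perturbed plant. We compare these two laws. By Lemma 2 with $t=0$, we may take $x(0)\sim\mathcal N(0,P)$.

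In stacked form, $r=e+Ha$. Here $e$ is i.i.d. $\mathcal N(0,\Sigma)$ and independent of $(a,w)$. The matrix $H$ is the Toeplitz matrix of a stable filter, so $\|H\|_{\rm op}\le c$. For a sufficiently small constant $\sigma>0$, we can write $e=Hg+g'$ in law, with $g\sim\mathcal N(0,\sigma^2I)$ and an independent Gaussian vector $g'$. The record is then a function of $(g+a,g',w)$, and it suffices to compare the two laws of $g+a$.

Under the first law, all coordinates are independent with variance $\sigma^2+\epsilon_N$. Under the second, the variance is multiplied on $\mathcal K_0$ by $1-\vartheta$, where $\vartheta=\epsilon_N/(\sigma^2+\epsilon_N)$. Under the first law, the likelihood ratios of the $M$ placements are independent, with mean one and second moment $(1-\vartheta^2)^{-p\tau/2}$.

For large $c$, we have $\vartheta^2\le1/2$ and $p\tau\vartheta^2\le\frac12\log(N/\tau)$. The chi-square divergence is then at most
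$$e^{p\tau\vartheta^2}/M\le\sqrt{N/\tau}\,/M\to0.$$
So the total variation distance tends to zero, which proves the claim. ∎

## Appendix D: Proof of Theorem 2

*Part 1.* If $A$ is hyperbolic, the stationary solution $\delta$ of (6) is a summable two-sided convolution of $E\nu-Kr$. Its variance is bounded over all admissible processes, so $\rho^*<\infty$.

Now let $Av=\lambda v$ with $|\lambda|=1$ and $v\ne0$. Add $s\operatorname{diag}(\operatorname{Re}vv^*,0,0)$, $s>0$, to the stationary attack-free covariance. The result satisfies (7) with $Y=0$ and has objective value $s\|Cv\|^2$. By observability, $\rho^*=\infty$.

For the other parts, let $A$ be hyperbolic. Convergence of (20) gives $A_u^hUL\to0$, and hence $UL=0$. For an admissible process, (16) holds exactly with $\hat L=L$ and $Z=X_{\delta\delta}-P$. Therefore
$$UL=0,\qquad UX_{\delta\delta}U^\top=P_u\qquad(X\in\mathcal X).\tag{21}$$

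*Part 2.* Suppose that (12) holds. Since $\rho^*$ does not depend on $B$, we may use $B=I$ and any stabilizing controller. By Part 1 of Theorem 3, every positive level is certified when $\tau=\lfloor\sqrt N\rfloor$. Part 2 of Theorem 1 then gives $\rho^*=0$.

For the converse, let $(b,r)\sim\mathcal N(0,\operatorname{diag}(P_u,\Sigma))$. The conditional covariance of $r$ given $b+K_ur$ is $\Theta$. It vanishes exactly when $r=V(b+K_ur)$ for some $V$. This means $VP_u=0$ and $VK_u=I$, which is equivalent to (12).

Use coordinates in which $A$ is block diagonal and $\delta=(\delta_u,\delta_s)$ with $\delta_u=U\delta$. Start with $\delta_u(0)\sim\mathcal N(0,P_u)$. Draw $(\delta_u(k+1),r(k))$ afresh from the conditional law of $(b,r)$ given
$$b+K_ur=A_u\delta_u(k)+UE\nu(k).$$
By (5), the two sides have the same law. By induction, each new pair has the law of $(b,r)$ and is independent of the earlier residuals. Extend this stationary chain to negative times, and let $\delta_s$ be the stationary solution of the stable part of (6).

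The resulting process is admissible. Given $\delta(k)$ and $\nu(k)$, the attack $\Psi\zeta(k)$ has covariance $\Theta$. Hence $\rho^*\ge\operatorname{tr}\Theta$, which is positive if (12) fails.

*Part 3.* Take $U=I$ and $\zeta\sim\mathcal N(0,X)$ with $X\in\mathcal X$. Put $g=A\delta+E\nu$ and $e=C\delta+D\nu$. By (5) and (21), $g$ has covariance $P+K\Sigma K^\top$. Both $r$ and $e$ have covariance $\Sigma$, and $\mathbb E[gr^\top]=\mathbb E[ge^\top]=K\Sigma$.

Thus $r$ and $e$ have the same conditional mean given $g$ and the same conditional covariance $\Theta$. It follows that $\mathbb E\|r-e\|^2\le4\operatorname{tr}\Theta$. The choice $r=2\mathbb E[e\mid g]-e$ gives equality and satisfies (7) with $Y=0$.

*Part 4.* Take a process generated as in Lemma 1, and let $\delta^\circ$ and $e$ be the stationary attack-free error and residual for the same $\nu$. Then (17) holds. We have $Ud=0$, trivially if $A$ is Schur and by (21) if $P=0$. Hence $K_uf=0$, so
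$$f=\Sigma^{1/2}\Pi\Sigma^{-1/2}(r-e),\qquad d(k)=\sum_{j\ge0}A^jKf(k-1-j).$$
Thus $a$ is the difference of the responses of one stable filter to the standard white sequences $\Sigma^{-1/2}r$ and $\Sigma^{-1/2}e$. Each response has power equal to one quarter of the right side of (14). The triangle inequality gives the upper bound.

Equality holds for $r=\Sigma^{1/2}(I-2\Pi)\Sigma^{-1/2}e$, with $d$ given by the series above and $\delta=\delta^\circ-d$. This process is admissible. It is the sign reversal of [5], restricted to the directions that do not excite unstable modes. ∎

## Appendix E: Proof of Theorem 4

Let $\hat x^i,\delta^i,r^i,K^i,P^i$ refer to the predictor of the single-sensor plant. Add to $\mathcal G_\epsilon$ the conditions (11) for $\delta^i$ and $r^i$. The proof of Lemma 3 is unchanged. Constants may now depend on $\kappa$ and $\bar n$.

*Part 1.* We work on $\mathcal G_\eta\cap\mathcal M_\kappa$ with $N$ large. Define
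$$G(q)=qC_i(I-qA)^{-1}B,\quad\alpha^0(q)=\det(I-qA),\quad\beta^0=\alpha^0G,\quad f^0=\alpha^0y_i-\beta^0u.$$
If $k\ge n$ and $a_i=0$ on $[k-n,k]$, the Cayley–Hamilton theorem shows that $f^0(k)$ is a fixed moving average of $\nu(k-n),\dots,\nu(k)$. Let $R_f$ be the covariance function of this moving average.

*Step 1: the fit on a block where $a_i=0$.* On such a block, $f^0$ equals the moving average except at no more than $n$ samples, each of size at most $c\sqrt{\eta T}$. So $f^0$ $c\eta$-matches $R_f$ there. Its correlations with $w$ at lags $1,\dots,2\bar n$ are $O(\eta)$. For $0\le h\le\bar n$, (11) and the whiteness of $w$ give
$$\Gamma^{y_iw}(-h)=O(\eta),\qquad\Gamma^{uw}(-h)=\varphi^2I\,\mathbf 1_{\{h=0\}}+O(\eta).$$
Expanding the correlations of $f^0$ with $w$ now gives $\|\alpha^0S_y-\beta^0S_u\|_*\le c\eta$. Since $\alpha^0(0)=1$, also $\|S_y-GS_u\|_*\le c\eta$.

The coefficients of $S_u$ are bounded and $S_u(0)=\varphi^2I+O(\eta)$. Thus $S_u$ has a bounded inverse modulo $q^{2\bar n+1}$. For every model,
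$$\|\alpha S_y-\beta S_u\|_*\ge c^{-1}\|\alpha G-\beta\|_*-c\eta\|\alpha\|_*.\tag{22}$$

Consider polynomials of degree at most $\ell\le n$ with $\beta(0)=0$, arbitrary $\alpha(0)$, and $\|\alpha G-\beta\|_*=0$. The polynomial $\alpha\beta^0-\alpha^0\beta$ has degree at most $2n$, so it vanishes and $\alpha G=\beta$. By controllability and observability, the polynomial $\lambda^\ell\alpha(1/\lambda)$ annihilates $A$. The minimal polynomial of $A$ has degree $n$, because $(A,C_i)$ is observable. Hence $(\alpha,\beta)$ is zero if $\ell<n$, and it is a multiple of $(\alpha^0,\beta^0)$ if $\ell=n$.

By finite dimensionality, models of degree $\ell<n$ satisfy $\|\alpha G-\beta\|_*\ge c^{-1}\|\alpha\|_*$, where $\|\alpha\|_*\ge1$. Models of degree $n$ satisfy $\|\alpha G-\beta\|_*\ge c^{-1}\|(\alpha-\alpha^0,\beta-\beta^0)\|_*$. By (22), the algorithm selects $\ell=n$, and its minimizer is within $c\eta$ of $(\alpha^0,\beta^0)$.

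On $\mathcal M_\kappa$, the correlations of $\hat f$ and $f^0$ therefore differ by $O(\eta)$ at every lag and on every block of the record. Both signals are bounded by $c\sqrt{\eta T}$.

*Step 2: an honest sensor.* If $a_i\equiv0$, Step 1 applies to every block. Each $\hat f$ then $c\eta$-matches $R_f$ on all blocks and passes the test with tolerance $\sqrt\eta$. This proves (18).

*Step 3: a sensor that is not accused.* Suppose that $i\notin\hat{\mathcal A}$, and apply Step 1 to a block in $\mathcal K_0$. The corresponding $\hat f$ passed the test, so $f^0$ $c\sqrt\eta$-matches $R_f$ on every block. The predictor equations and the matrix determinant lemma give
$$f^0=\det\big(I-q(A-K^iC_i)\big)\,r^i,$$
with zero initial conditions. Thus $r^i$ is a stable filter of $f^0$. By Lemma 4, it is $c\sqrt\eta$-white with its nominal covariance. Since $\rho_i^*<\infty$, the matrix $A$ is hyperbolic. Proposition 1 for the single-sensor plant gives $J_i\le\rho_i^*+\omega(c\sqrt\eta)$. This proves (19).

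*Part 2.* Let $k_0=N-\tau$. We compare two scenarios. In both, every sensor $j\ne i$ reports $C_j\hat x^i(k)$ for $k<k_0$, and all sensors are honest afterward. The record before $k_0$ is then a fixed function of $(r^i,w)$.

In the first scenario, sensor $i$ is honest. The attack $a_j=-C_j\delta^i-D_j\nu$ is the output of a stable filter, cut off at $k_0$. By (9) and (10), $\mathcal M_\kappa$ holds on $\mathcal G_{\eta/c}$ for large $\kappa$. Together with (18), this gives $\mathbb P(\mathcal M_\kappa,\,i\notin\hat{\mathcal A})\to1$.

In the second scenario, sensor $i$ is subjected to the attack of Theorem 1, Part 2, built for the single-sensor plant. Then $\mathbb P(J_i>\rho)\to1$. The three comparisons in that proof apply, with $\mathbb P_0$ now the law of the first scenario:

- changing the initial law to $\mathcal N(0,P^i)$ is covered by Lemma 2 with $t=0$;
- the ideal attack leaves the law of $(r^i,w)$ before $k_0$ unchanged, so Lemma 2 applies with $t=k_0$ and $g=\hat x^i(k_0)$;
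- the real attack is absolutely continuous with respect to the ideal one.

Hence $\mathbb Q\lhd\mathbb P_0$, and $\mathbb P(\mathcal M_\kappa,\,i\notin\hat{\mathcal A})\to1$ in the second scenario as well. ∎
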